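\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\sloppy

\title{Maximal Lotteries Are Hard to Bribe, Manipulate, and Control\\ with Eleven Candidates and Succinct Unweighted Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the usual election systems, including Schulze and ranked pairs, unweighted bribery, manipulation, and voter control are fixed-parameter tractable in the number of candidates. This holds even when votes are given succinctly, as ballots with binary counts. We show that, unless $\mathrm{P}=\mathrm{NP}$, it fails for maximal lotteries, where a candidate wins if some maximal lottery gives it positive probability. With succinct votes, bribery, coalitional manipulation, and control by adding or deleting voters are NP-complete for ten candidates in the constructive case and for eleven in the destructive case. With votes listed one by one, these problems are fpt-equivalent to a bounded form of Hilbert's tenth problem. Constructive priced bribery with listed votes and unary prices is W[1]-hard in the number $m$ of candidates. Under the Exponential Time Hypothesis, the exponent $O(m^2)$ obtained for it by enumerating weighted majority graphs is optimal up to a logarithmic factor.
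\end{abstract}

\section{Introduction}

The method of maximal lotteries~\cite{kre,fis} views the weighted majority graph as a symmetric zero-sum game and draws the winner from an optimal strategy. Like Schulze voting and ranked pairs, it selects Condorcet winners, is unaffected by cloning, and runs in polynomial time. It is also singled out by consistency axioms~\cite{bbs}. The candidates it can select form the \emph{essential set}~\cite{dl}, which we take as the set of winners.

Hemaspaandra, Lavaee, and Menton~\cite{hlm} showed that the NP-hardness of unweighted attacks on Schulze and ranked pairs depends on having many candidates. Bribery, manipulation, and control of both systems are fixed-parameter tractable (FPT) in the number $m$ of candidates, whether the votes are listed individually or given succinctly by counts. Thus replacing Schulze by ranked pairs does not provide what they call a ``safe haven'' from such algorithms. Similar algorithms are known for many other systems. Does any system of comparable standing escape them?

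We show that maximal lotteries do. Our main result, Theorem~\ref{t:main}, is that with succinct votes, bribery, manipulation, and control by adding or deleting voters are NP-complete for ten candidates. Their destructive versions are NP-complete for eleven. The voters have neither weights nor prices, so an instance is just a constant number of integers. With 31 candidates, constructive manipulation and bribery remain hard when the number of voters is odd, in which case there are no pairwise ties and the maximal lottery is unique (Theorem~\ref{t:odd}).

For each fixed $m$ these problems are in P when the votes are listed. They are therefore natural election problems that go from P to NP-complete under succinct input. Fitzsimmons and Hemaspaandra~\cite{fh} looked for such a problem and found only an artificial one.

We have two further results, both for listed votes. Without prices, each of the eight attack problems is fpt-equivalent to deciding whether a system of polynomial inequalities has an integer solution in a given box (Theorem~\ref{t:complete}). If even one of them is in FPT, then all eight are in FPT for every election system defined by polynomial inequalities. We do not prove W[1]-hardness in this model, and we show that doing so would refute the hyperclique hypothesis. With unary prices, constructive bribery is W[1]-hard. Under the Exponential Time Hypothesis (ETH) it cannot be solved in time $f(m)I^{o(m^2/\log m)}$, where $I$ is the input size (Theorem~\ref{t:priced}). This nearly matches the cost of examining every weighted majority graph, which is the enumeration that the frameworks of~\cite{hlm} were built to avoid.

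\section{Presentation of the Key Idea}

The algorithms of~\cite{hlm} divide the ways in which a candidate can win into boundedly many cases, each described by linear inequalities in the ballot counts. Winning under maximal lotteries is a nonlinear condition, so one may hope to encode a Diophantine equation in it. The obstacle is that manipulators may cast any ballots they like. They can alter every margin on which an encoding relies.

We deal with this by leaving them no slack. There is a reference ballot with the distinguished candidate $p$ on top. Even if all manipulators cast it, $p$ merely ties some candidates and loses to the others, which we call \emph{testers}. A maximal lottery containing $p$ must then avoid the testers, and its remaining part must strictly beat each of them. In this way each tester imposes on the lottery a linear inequality of our choice.

Integrality comes from majority cycles. Suppose that $b$ beats $c$, $c$ beats $a$, and $a$ beats $b$, with margins $2$, $2s$, and $2t$. The cycle is in equilibrium exactly when the probabilities of $a,b,c$ are in the ratio $1:s:t$. We arrange that the manipulators can choose the integers $s$ and $t$, but cannot increase the margin $2$ or make use of the margins between different cycles. A cycle then says that one probability is an integer multiple of another.

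We thus have linear constraints and divisibility, and these give squaring. Indeed, if $X\ge0$ and $L>|X^2-Y|$, then $L+X$ divides $L^2-Y$ exactly when $Y=X^2$. Two cycles, three testers, and $p$ are enough to express an NP-complete quadratic equation.

\section{Definitions}

Votes are tie-free linear orders. In the \emph{nonsuccinct} model the voters are listed individually. In the \emph{succinct} model each ballot that occurs is given with a binary count, and the number of manipulators is also binary.

The margin $D(u,v)$ is the number of voters preferring $u$ to $v$ minus the number preferring $v$ to $u$. For vectors indexed by candidates we write $D(x,y)=\sum_{u,v}x_uy_vD(u,v)$, and we identify a candidate with its unit vector. A probability vector $x$ is a \emph{maximal lottery} if $D(x,v)\ge0$ for every candidate $v$. One exists by the minimax theorem. A candidate is a \emph{winner} if it has positive probability in some maximal lottery. This can be tested by linear programming. The definitions apply to any skew-symmetric matrix and are unchanged by positive scaling.

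\begin{fact}\label{f:slack}
If $x$ and $y$ are maximal lotteries, possibly equal, and $y_v>0$, then $D(x,v)=0$.
\end{fact}

This holds because $D(x,y)$ is a sum of nonnegative terms and equals $-D(y,x)\le0$. In particular, a candidate who loses to all others is not a winner, and removing that candidate does not change the maximal lotteries.

By McGarvey's method~\cite{mcg} (see~\cite[Appendix~B]{hlm}), any skew-symmetric matrix whose off-diagonal entries are all even, or all odd, is the margin matrix of an election. That election can be written succinctly in polynomial time. Its number of voters is polynomial in $m$ and the largest entry.

\begin{description}
\item[Name:] Manipulation, bribery, control by adding voters, and control by deleting voters.
\item[Given:] An election, a distinguished candidate, a number $k$, and, for adding voters, a pool of further votes.
\item[Question (constructive):] Can the distinguished candidate be made a winner by, respectively, casting exactly $k$ additional votes, changing at most $k$ votes, adding at most $k$ votes from the pool, or deleting at most $k$ votes?
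\item[Question (destructive):] Can that candidate be made a nonwinner by the same means?
\end{description}

We call these the \emph{eight attack problems}. In \emph{priced} bribery each voter has a price, and a budget bounds the total price of the changed votes. All our results are for this nonunique-winner model. (Being the only winner is the same as being a Condorcet winner, which is a linear condition.)

An \emph{fpt-reduction} is a many-one reduction that, on an input of size $I$ with parameter $j$, runs in time $f(j)I^{O(1)}$ and produces a parameter of at most $f(j)$, for some computable $f$. The parameter of an election problem is always $m$. ETH asserts that $n$-variable 3SAT has no $2^{o(n)}$-time algorithm.

\section{Related Work}

The FPT results of~\cite{hlm} rest on Lenstra's algorithm for integer programming~\cite{len}. Related integer-programming methods are due to Dorn and Schlotter~\cite{ds}, Yang~\cite{yan}, and Knop, Kouteck\'y, and Mnich~\cite{kkm}. Kouteck\'y and Talmon~\cite{kt} use Presburger arithmetic. The complexity of priced bribery with parameter $m$ is part of the second challenge in~\cite{nine}. Bredereck et al.~\cite{bfnst} showed how to add convex costs to integer programs with few variables. Applied to the programs of~\cite{hlm}, their method puts nonsuccinct priced bribery in FPT for Schulze and ranked pairs. All these approaches need a linear description of winning.

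Hardness with few candidates is familiar for \emph{weighted} manipulation~\cite{csl,hlm}, where an instance contains unboundedly many indivisible weights. For succinct unweighted elections, Fitzsimmons and Hemaspaandra~\cite{fh} raise the complexity of the Kemeny winner problem from $\Theta_2^p$-complete to $\Delta_2^p$-complete, and they obtain a jump from P to NP-complete for a system designed for that purpose. Both results use unboundedly many candidates. The closest hardness result for equilibrium supports is that of Brill, Freeman, and Conitzer~\cite{bfc}, on possible equilibrium actions in incompletely specified games. Their games also have unbounded size.

Several of our ingredients are classical. The embedding of linear inequalities in symmetric games goes back to Dantzig~\cite{dan}. The power of divisibility to express multiplication was studied by Robinson~\cite{rob}, and Lipshitz~\cite{lip} proved NP-hardness for a fixed number of divisibility conditions. Our source of NP-hardness is the theorem of Manders and Adleman~\cite{ma}. The table-lookup argument for Theorem~\ref{t:barrier} follows an idea of Kulikov and Mihajlin~\cite{km}. Section~\ref{s:priced} uses Sidon sets and Kronecker substitution.

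\section{Results by Encoding Divisibility}

We first develop a construction that serves all eight attacks. We then apply it with ten candidates, and finally we remove the ties.

\subsection{Specification of Block Systems}

\begin{lemma}\label{l:test}
Let $E$ be a skew-symmetric matrix on $\{p\}\cup Z\cup Q$, with $Q\neq\emptyset$. Suppose that $E(p,u)\le0$ for $u\in Z$ and $E(p,q)\le-1$ for $q\in Q$. If $p$ is a winner, then there is a vector $z\ge0$ supported on $Z$ with
\[
E(z,u)\ge0\quad(u\in Z),\qquad E(z,q)>0\quad(q\in Q).
\]
Conversely, suppose that the hypotheses on $p$ hold with equality and that $z$ is such a vector. Then $z+\varepsilon p$ is a multiple of a maximal lottery whenever $0<\varepsilon\le\min_qE(z,q)$.
\end{lemma}

\begin{proof}
Let $x$ be maximal with $x_p>0$. Then $0=E(x,p)=\sum_vx_vE(v,p)$. All terms are nonnegative, so $x$ vanishes on $Q$. Its restriction $z$ to $Z$ satisfies $E(z,v)\ge-x_pE(p,v)$ for every $v$, as required. The converse follows by evaluating $z+\varepsilon p$ against each candidate.
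\end{proof}

A \emph{block system} consists of an integer $k\ge1$, positive integers $s_1^0,\dots,s_r^0$, and a nonempty family $(\ell_q)_{q\in Q}$ of integer linear forms on $\mathbb R^Z$. Here $Z$ is the union of $r$ disjoint \emph{blocks} $\{a_i,b_i,c_i\}$, and $Q$ is the set of \emph{testers}. The reference ballot $\rho$ is
\[
p>b_1>a_1>c_1>\dots>b_r>a_r>c_r>Q,
\]
with $Q$ in a fixed order. The skew-symmetric reference matrix $E^*$ is given by
\[
E^*(b_i,c_i)=E^*(a_i,b_i)=1,\qquad E^*(c_i,a_i)=s_i^0,\qquad E^*(p,q)=-1,\qquad E^*(u,q)=\ell_q(u)
\]
for $u\in Z$ and $q\in Q$. All other pairs have value zero.

An integer skew-symmetric matrix $E$ is \emph{admissible} if
\[
E^*(u,v)-32k\le E(u,v)\le E^*(u,v)\quad\text{whenever $u$ precedes $v$ in $\rho$.}
\]
(The factor 32 leaves room for Theorem~\ref{t:odd}.) An admissible $E$ satisfies the hypotheses of Lemma~\ref{l:test}, and $E(z,q)\le\ell_q(z)$ for all $z\ge0$ on $Z$.

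\begin{lemma}\label{l:int}
Let $E$ be admissible, and let $z\ge0$ on $Z$ satisfy $E(z,u)\ge0$ for all $u\in Z$.
\begin{enumerate}
\item If $z_{a_i}>0$ and $z_{b_i}>0$, then $z_{b_i}=sz_{a_i}$ and $z_{c_i}=tz_{a_i}$ for integers $s\in[s_i^0,s_i^0+32k]$ and $t\in[1,1+32k]$.
\item In the last block, $z_{a_r}>0$ implies $z_{b_r}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $E(z,z)=0$, we have $E(z,u)=0$ for every $u$ in the support of $z$. Split $z=z'+z''$, where $z'$ is its restriction to an initial segment of the blocks. Then $0=E(z,z'')=E(z',z'')$, and every term of the last sum is nonpositive. Hence $E(u,v)=0$ whenever $u$ and $v$ are in the support and in different blocks.

For part 1, put $s=E(c_i,a_i)$ and $t=E(a_i,b_i)$. These lie in the stated ranges. The equations $E(z,b_i)=E(z,a_i)=0$ now read
\[
tz_{a_i}=E(b_i,c_i)z_{c_i},\qquad tz_{b_i}=sz_{c_i}.
\]
By the first, $E(b_i,c_i)$ is positive. It is an integer and at most 1, so it equals 1, and part 1 follows. Part 2 holds because $0\le E(z,c_r)\le z_{b_r}-s_r^0z_{a_r}$.
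\end{proof}

A \emph{witness} for a block system is a vector $z$ such that $\ell_q(z)\ge1$ for all $q$ and
\[
(z_{a_i},z_{b_i},z_{c_i})=\mu_i(1,s_i,t_i)\quad\text{for all }i,
\]
where $\mu_i\ge1$, $s_i\ge s_i^0$, and $t_i\ge1$ are integers with $(s_i-s_i^0)+(t_i-1)\le k$. Its \emph{mass} is $\sum_uz_u$. Its \emph{matrix} $E$ is obtained from $E^*$ by setting $E(c_i,a_i)=s_i$ and $E(a_i,b_i)=t_i$. This matrix satisfies $E(z,u)=0$ on $Z$ and $E(z,q)\ge1$ on $Q$.

\begin{lemma}\label{l:attack}
Given a block system and a positive integer $\Gamma$, one can construct for each of the eight attack problems an instance with the following properties.
\begin{enumerate}
\item If there is a witness of mass less than $\Gamma$, the attack can succeed.
\item If the attack can succeed, there are an admissible $E$ and a vector $z\ge0$ on $Z$ with $E(z,u)\ge0$ on $Z$ and $\ell_q(z)>0$ for all $q$.
\end{enumerate}
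The number of candidates can be any $m\ge3r+|Q|+1$ for constructive attacks and any $m\ge3r+|Q|+2$ for destructive ones. The succinct instance is computable in time $3^r$ times a polynomial in $m$ and the length of the data. The number of voters is at most $3^r$ times a polynomial in $m$ and the magnitudes of the data.
\end{lemma}

\begin{proof}
We start with the constructive problems on $\{p\}\cup Z\cup Q$. Call a ballot \emph{standard} if it arises from $\rho$ by ordering each block as $b_i>a_i>c_i$, as $b_i>c_i>a_i$, or as $a_i>b_i>c_i$. Let $M_\rho$ be the margin matrix of the single ballot $\rho$.

Take votes with margins $2E^*$. Add $2k$ reversed copies of $\rho$ for bribery, and $k$ reversed copies for the other attacks. Also add $k$ copies of each standard ballot and $k$ copies of its reversal; these cancel. The initial margins are thus $2E^*-2kM_\rho$ for bribery and $2E^*-kM_\rho$ otherwise. The pool for adding voters has $k$ copies of each standard ballot. The limit, or the number of manipulators, is $k$.

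Given a witness $z$, choose $k$ standard ballots such that, in block $i$, exactly $s_i-s_i^0$ of them put $a_i$ last and exactly $t_i-1$ put it first. The attacker casts these ballots, adds them, deletes their reversals, or bribes $k$ reversed copies of $\rho$ to cast them. In each case the margins become twice the matrix of the witness. By Lemma~\ref{l:test}, $z+p$ is a multiple of a maximal lottery.

Now consider any attack, with resulting margins $D$. Every entry of $D$ is within $4k$ of the corresponding entry of $2E^*$. If the attack adds or deletes fewer than $k$ voters, then $D(p,v)\le2E^*(p,v)-1<0$ for all $v\ne p$, and $p$ does not win. In every other case, $2E^*(u,v)-D(u,v)$ lies in $\{0,2,\dots,4k\}$ whenever $u$ precedes $v$. So $D/2$ is admissible, and Lemma~\ref{l:test} gives part 2.

For the destructive problems, append a new distinguished candidate $p'$ to $\rho$. Put $E^*(p,p')=(4k+1)\Gamma+2k$ and $E^*(p',v)=2k+1$ for $v\in Z\cup Q$, and build the votes as before. After every attack,
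\[
D(p,p')\ge(8k+2)\Gamma,\qquad 0<D(p',v)\le8k+2\quad(v\in Z\cup Q).
\]
For a witness of mass less than $\Gamma$, the attack above gives $D(z+p,p')>0$. So $z+p$ is still a multiple of a maximal lottery, and $p'$ is not a winner by Fact~\ref{f:slack}. Conversely, suppose $p'$ is not a winner, and let $x$ be maximal. Then $x$ is also maximal with $p'$ removed, and $D(x,p')\ge0$ forces $x_p>0$. The constructive analysis now applies.

To increase $m$, repeatedly append to $\rho$ a candidate $d$ with $E^*(v,d)=2k+1$ for all earlier $v$. After every attack $d$ loses to all earlier candidates, so the maximal lotteries are unaffected.
\end{proof}

\subsection{Bribery, Manipulation, and Control Results}

\begin{theorem}\label{t:main}
For maximal lotteries in the succinct model, unweighted manipulation, bribery, control by adding voters, and control by deleting voters are NP-complete for each fixed $m\ge10$ in the constructive case and each fixed $m\ge11$ in the destructive case. In the nonsuccinct model they are in P for each fixed $m$.
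\end{theorem}

\begin{proof}
An attack is specified by at most $(m!)^2$ counts and can be checked by linear programming. This gives both upper bounds.

Manders and Adleman~\cite{ma} (see~\cite[Problem AN8]{gj}) proved the following problem NP-complete: given positive integers $\alpha,\beta,\gamma$ in binary, decide whether
\begin{equation}\label{e:ma}
\alpha X^2+\beta Y=\gamma
\end{equation}
has a solution in positive integers. Given such an equation, put
\[
k=\gamma,\qquad L=(\alpha+\beta+1)(33\gamma)^2,\qquad \Lambda=7\alpha L,\qquad\Gamma=2\alpha L^2.
\]
Use two blocks, with $s_1^0=\alpha L-\gamma$ and $s_2^0=L+1$. Define
\[
f_1=z_{a_1}-z_{b_2},\qquad f_2=z_{b_1}-(\alpha L^2-\gamma)z_{a_2}-\beta z_{c_2},
\]
and use three testers, with forms
\[
\ell_1=z_{a_2}+\Lambda f_1,\qquad \ell_2=z_{a_2}+\Lambda f_2,\qquad \ell_3=z_{a_2}-\Lambda(f_1+f_2).
\]
Apply Lemma~\ref{l:attack}. Here $3r+|Q|+1=10$.

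If $(X,Y)$ solves~\eqref{e:ma}, give the two blocks the values
\[
(L+X)\bigl(1,\alpha(L-X),1\bigr)\qquad\text{and}\qquad(1,L+X,Y).
\]
Then $f_1=f_2=0$, so all three forms equal 1. Since $0\le\gamma-\alpha X\le k$ and $X+Y\le k$, this vector is a witness. Its mass is at most $\alpha L^2+7L<\Gamma$, so the attack can succeed.

For the converse we prove the following claim, which we will use again.

\smallskip
\noindent\emph{Claim. Suppose $E$ is admissible, and $z\ge0$ on $Z$ satisfies $E(z,u)\ge0$ on $Z$, $z_{a_2}>0$, and $\ell_1(z),\ell_2(z),\ell_3(z)\ge0$. Then~\eqref{e:ma} is solvable.}
\smallskip

Scale so that $z_{a_2}=1$. The three inequalities give $|f_1|,|f_2|\le2/\Lambda$. By both parts of Lemma~\ref{l:int}, $z_{b_2}=L+X$ and $z_{c_2}=Y$ for integers $1\le X,Y\le33\gamma$. Consequently
\[
z_{a_1}=L+X+f_1>0,\qquad z_{b_1}=\alpha L^2-\gamma+\beta Y+f_2>0.
\]
The lemma now gives $z_{b_1}=sz_{a_1}$ for an integer $1\le s\le2\alpha L$. The integer
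\[
s(L+X)-(\alpha L^2-\gamma+\beta Y)=f_2-sf_1
\]
has absolute value at most $(2+4\alpha L)/\Lambda<1$, so it is zero. Since $L^2\equiv X^2\pmod{L+X}$, it follows that $L+X$ divides $\alpha X^2+\beta Y-\gamma$. This number has absolute value less than $L$, so it too is zero. The claim is proved.

If the attack can succeed, Lemma~\ref{l:attack} supplies $E$ and $z$ with all three forms positive. Their sum is $3z_{a_2}$, so the claim applies.
\end{proof}

\subsection{Odd Numbers of Voters}

The construction above uses pairwise ties. With an odd number of voters there are none, and the maximal lottery is unique~\cite{lll}. To handle this case we replace candidates by heavy cycles, which average odd margins to nearly zero.

\begin{theorem}\label{t:odd}
For maximal lotteries in the succinct model, constructive manipulation and constructive bribery are NP-complete with 31 candidates and an odd total number of voters.
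\end{theorem}

\begin{proof}
Use the block system of Theorem~\ref{t:main} with a fourth tester, $\ell_4=\Gamma z_{a_2}-\sum_{u\in Z}z_u$. If~\eqref{e:ma} is solvable, the same witness works. Let $B$ be an integer exceeding $k$, $\Gamma$, the absolute values of all entries of admissible matrices, and a sufficiently large absolute constant. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ below are absolute.

Suppose~\eqref{e:ma} is unsolvable and $E$ is admissible. Minimize $\delta$ over lotteries $\mu$ on $Z\cup Q$ subject to
\begin{equation}\label{e:lp}
\textstyle\sum_{q\in Q}\mu_q\le\delta,\qquad E(\mu,v)\ge-\delta\quad(v\in Z\cup Q).
\end{equation}
If $\delta=0$ were feasible, then $\ell_4(\mu)\ge0$ would give $\mu_{a_2}>0$, contradicting the claim. The optimum of this 11-variable linear program is attained at a vertex. By Cramer's rule it is at least $1/(11!\,B^{11})\ge B^{-12}$.

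\emph{The election.} Replace each $u\in Z\cup Q$ by three consecutive candidates $u^1>u^2>u^3$ in $\rho$. Put $w=(1,2,1)$, $\sigma=(-1,1,-1)$, and $T=2B^{18}$. Let $A$ be the skew-symmetric $3\times3$ matrix with $A(1,2)=A(2,3)=T$ and $A(3,1)=2T+2B^2$. Its kernel is spanned by the lottery $\lambda$ proportional to $(T,2T+2B^2,T)$. We have $\lambda=w/4+O(B^{-16})$, and $\eta=\sum_i\sigma_i\lambda_i$ is positive and $\Theta(B^{-16})$.

Define a skew-symmetric matrix $D^*$, with odd off-diagonal entries, as follows.
\begin{itemize}
\item Within a triple, $D^*(u^i,u^j)=A(i,j)+1$ for $i<j$.
\item If $u$ precedes $v$, then $D^*(u^i,v^j)=\sigma_i\sigma_j$, with $2E^*(u,v)$ added when $i=j=1$.
\item $D^*(p,u^i)=(2B^3+1)\sigma_i$ for $u\in Z$, and $D^*(p,q^i)=-1$ for $q\in Q$.
\end{itemize}
Realize $D^*$ and add $k$ reversed copies of $\rho$ for manipulation, or $2k$ for bribery. After any attack, the margin of an earlier candidate over a later one is its value in $D^*$ minus a member of $\{0,2,\dots,4k\}$. So all final margins $D$ are odd, as is the number of voters. Since $\sum_iw_i\sigma_i=0$, the matrix
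\[
E(u,v)=\tfrac12\textstyle\sum_{i,j}w_iw_jD(u^i,v^j)\qquad(u,v\in Z\cup Q),
\]
extended to $p$ by $E^*$, is admissible.

\emph{The election without $p$.} After any attack, let $x$ be any maximal lottery of the election with $p$ removed. Let $x^u$ be its restriction to the triple of $u$, and let $\mu_u$ be the mass of $x^u$. Maximality gives $A(x^u,i)\ge-O(B)$ for $i=1,2,3$. Since $\sum_i\lambda_iA(x^u,i)=0$ and $\lambda_i\ge1/5$, we get $|A(x^u,i)|=O(B)$. The off-diagonal entries of $A/T$ have absolute values between 1 and 3, so
\[
x^u=\mu_u\lambda+O(B^{-17}).
\]
Evaluate $x$ against the lottery $\lambda$ placed on the triple of $v$. A triple $u\ne v$ contributes $\mu_uE(u,v)/8+O(B^{-15})$. On the triple of $v$, the matrix $D$ is $A$ plus a skew-symmetric matrix with entries $O(B)$, so that triple contributes $O(B^{-16})$. The total is nonnegative, and therefore
\begin{equation}\label{e:approx}
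E(\mu,v)\ge-O(B^{-15})\qquad(v\in Z\cup Q).
\end{equation}
Writing $\tau=\sum_{q\in Q}\mu_q$, we also have
\begin{equation}\label{e:p}
D(x,p)\ge D^*(x,p)=\tau-(2B^3+1)\eta(1-\tau)+O(B^{-14}),
\end{equation}
where $(2B^3+1)\eta=\Theta(B^{-13})$.

\emph{Correctness.} If~\eqref{e:ma} is unsolvable, then~\eqref{e:approx} and our bound for~\eqref{e:lp} force $\tau\ge B^{-12}$. By~\eqref{e:p}, $D(x,p)>0$. So $x$ is maximal in the whole election, and $p$ does not win.

If~\eqref{e:ma} is solvable, let $z$ be the witness. Take $k$ copies of $\rho$. For each $i$, swap the adjacent candidates $a_i^3,c_i^1$ in $s_i-s_i^0$ of them, and swap $b_i^3,a_i^1$ in $t_i-1$ of them. Cast these ballots, or bribe reversed copies of $\rho$ to cast them. Then $E$ is the matrix of $z$, and $D(x,p)=D^*(x,p)$. By~\eqref{e:approx},
\[
\tau\le E(z,\mu)=-E(\mu,z)\le\Gamma\cdot O(B^{-15})=O(B^{-14}).
\]
Hence $D(x,p)<0$ for every maximal lottery $x$ of the election without $p$. So no maximal lottery of the whole election omits $p$.
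\end{proof}

\section{Results for the Nonsuccinct Case}

With listed votes, the question is whether the degree of the polynomial running time can be made independent of $m$. We show that this is the same question as for the following bounded form of Hilbert's tenth problem.

\begin{description}
\item[Name:] Integer Point.
\item[Given:] A quantifier-free formula $\varphi(A_1,\dots,A_e,X_1,\dots,X_d)$ over $0,1,+,\cdot,=,<$, an integer $H\ge2$ in unary, and values in $\{0,\dots,H\}$ for the $A_i$.
\item[Parameter:] The length $|\varphi|$.
\item[Question:] Do some $X_1,\dots,X_d\in\{0,\dots,H\}$ satisfy $\varphi$?
\end{description}

Call an anonymous, neutral election system \emph{semialgebraic} if, given $m$, one can compute such a formula in the $m!$ ballot counts that holds exactly when candidate 1 wins. Schulze voting is semialgebraic. So are maximal lotteries, by Tarski's quantifier elimination.

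\subsection{A Completeness Result}

\begin{theorem}\label{t:complete}
In the nonsuccinct model, each of the eight attack problems for any semialgebraic system fpt-reduces to Integer Point. Conversely, Integer Point fpt-reduces to each of the eight nonsuccinct attack problems for maximal lotteries.
\end{theorem}

\begin{proof}
For the first statement, let $H$ be two more than the total number of voters in the input. The $A_i$ are the given ballot counts and $\min(k,H)$. The $X_i$ count the ballots of each type that are cast, added, deleted, or changed into each other type. The legality and success of the attack are expressed by a formula depending only on $m$.

For the converse we first put the instance in a normal form. Eliminate negations, and turn inequalities into equations by nonnegative slack unknowns. Treat the bounds $X_i\le H$ in the same way. Use sums of squares for conjunctions and products for disjunctions. This leaves one polynomial equation, which we write with nonnegative coefficients on both sides. Naming all intermediate results gives equations of the forms $U+V=W$, $UV=W$, and $U=c$ with $0\le c\le H$. They are solvable in nonnegative integers exactly for yes-instances. In that case they have a solution below $H^J$, where $J$ is computable from $|\varphi|$.

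Replace every unknown by $J$ base-$H$ digits, each bounded by $H-1$ through a slack unknown. The equation $UV=W$ becomes
\[
\textstyle\sum_{i+j=l}U_iV_j+C_l=W_l+HC_{l+1}\qquad(0\le l<2J),
\]
where $C_0=C_{2J}=0$ and $W_l=0$ for $l\ge J$. The carries $C_l$ are at most $JH$. Additions and constants are likewise treated digit by digit. Finally, express products of digits by $2U_iV_j=(U_i+V_j)^2-U_i^2-V_j^2$.

After renaming, we have a system $\mathcal S$ of linear equations, with integer coefficients of magnitude $O(H)$, and equations $X_l=X_j^2$. Its numbers of unknowns and equations are bounded by a computable function of $|\varphi|$. It has a nonnegative integer solution exactly for yes-instances, and then it has one with all values at most $k=4JH^2$.

We now build a block system with this $k$. Put $L=(33k)^2$. Use a block $j$ with $s_j^0=1$ for each unknown $X_j$, and a block $i$ with $s_i^0=L-k$ for each squaring equation. Write $\xi_j=z_{b_j}-z_{a_j}$, and write $z_0=z_{a_1}$, where block 1 belongs to $X_1$. Consider the following forms $f$:
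\begin{itemize}
\item $z_{a_j}-z_0$, for each unknown $X_j$;
\item $\sum_jg_j\xi_j-g_0z_0$, for each linear equation $\sum_jg_jX_j=g_0$;
\item $z_{a_i}-Lz_0-\xi_j$ and $z_{b_i}-L^2z_0+\xi_l$, for the block $i$ of each equation $X_l=X_j^2$.
\end{itemize}
Let $G$ bound $\sum_j|g_j|$ over the linear equations, and put $\Lambda=100k(L+G)$. The tester forms are $z_0\pm\Lambda f$ for each $f$, together with $z_u$ for each $u\in Z$. Apply Lemma~\ref{l:attack} with $\Gamma=3rL^2$. The size bounds there make this an fpt-reduction in the nonsuccinct model.

Given a solution of $\mathcal S$ bounded by $k$, give block $j$ the value $(1,X_j+1,1)$, and give the block of $X_l=X_j^2$ the value $(L+X_j)(1,L-X_j,1)$. All forms $f$ vanish, and this is a witness of mass less than $\Gamma$.

Conversely, let $z$ come from a successful attack. All its coordinates are positive, so Lemma~\ref{l:int} applies to every block. Scale so that $z_0=1$. Then $|f|<1/\Lambda$ for every $f$. We have $\xi_j=X_jz_{a_j}$ for integers $0\le X_j\le32k$, and hence $|\xi_j-X_j|\le32k/\Lambda$. These integers satisfy each linear equation up to an error of at most $(1+32kG)/\Lambda<1$, and so they satisfy it exactly. For the block $i$ of $X_l=X_j^2$, we have $z_{b_i}=sz_{a_i}$ with an integer $1\le s\le2L$. Thus
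\[
|s(L+X_j)-(L^2-X_l)|\le(2L+1)\cdot33k/\Lambda<1.
\]
So $L+X_j$ divides $X_j^2-X_l$, whose absolute value is less than $L$. Hence $X_l=X_j^2$, and $\mathcal S$ is solvable.
\end{proof}

\begin{corollary}
Suppose one of the eight nonsuccinct attack problems for maximal lotteries is in FPT. Then all eight are in FPT for every semialgebraic system. Moreover, for every fixed $\varphi$ and $\epsilon>0$, the Integer Point question with $H$ in binary can be decided in time $O(H^\epsilon)$. In particular, an integer $N$ can be factored deterministically in time $O(N^\epsilon)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{t:complete}, Integer Point is in FPT, which gives the first statement. For the second, fix $J$ and write all values with $J$ digits in base $H'=\lfloor H^{1/J}\rfloor+1$. Treat $H'$ and the digits of $H$ as additional given values. We obtain an instance with bound $H'$ whose formula depends only on $\varphi$ and $J$. It can be solved in time $O(H^{c/J})$, with $c$ independent of $J$. For factoring, use binary search on $A$ in the formula $XY=N\wedge1<X\le A$.
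\end{proof}

For comparison, Harvey's deterministic factoring algorithm takes time $N^{1/5+o(1)}$~\cite{har}.

\subsection{An Obstacle to W[1]-Hardness}

The 3-uniform hyperclique hypothesis~\cite{lvw} says that for no $j\ge4$ and $\epsilon>0$ can a random-access machine detect a $j$-clique in an $n$-vertex 3-uniform hypergraph in time $O(n^{j-\epsilon})$.

\begin{theorem}\label{t:barrier}
Under the 3-uniform hyperclique hypothesis, Integer Point is not W[1]-hard under fpt-reductions. Hence neither is any of the eight nonsuccinct attack problems for any semialgebraic system.
\end{theorem}

\begin{proof}
Hyperclique detection is in W[1]. So W[1]-hardness would give a reduction from it to Integer Point that takes time $f(j)\nu^c$ on $\nu$ vertices, with $c\ge3$ independent of $j$. Fix $j>c$. On at most $jb$ vertices, the output consists of a formula of bounded length and boundedly many numbers of magnitude $O(b^c)$. For some constant $h\ge1$, all such outputs can be solved by exhaustive search and tabulated in time $O(b^h)$.

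Given $n$ vertices, put $b=\lceil n^{1/h}\rceil$ and build this table. Split the vertices into $\lceil n/b\rceil$ groups of size at most $b$. For each union of at most $j$ groups, run the reduction and look up the answer. The total time is $O(n+(n/b)^jb^c)=O(n^{j-(j-c)/h})$, contrary to the hypothesis.
\end{proof}

\section{Priced Case}\label{s:priced}

Individual prices let an instance carry more than boundedly many numbers, which removes the obstacle just described.

\begin{theorem}\label{t:priced}
Constructive priced bribery for maximal lotteries, with unweighted nonsuccinct votes and unary prices, is W[1]-hard with respect to $m$. It can be solved in time $f(m)I^{O(m^2)}$. Unless ETH fails, it cannot be solved in time $f(m)I^{o(m^2/\log m)}$ for any computable $f$.
\end{theorem}

\begin{proof}
For the upper bound, process the voters in order and store the least cost of reaching each margin matrix. There are $I^{O(m^2)}$ matrices, and each voter has $m!$ possible ballots.

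For hardness we reduce from Partitioned Subgraph Isomorphism. Its input is a graph $F$ with $\kappa$ edges and no isolated vertices, and a host graph on $\{1,\dots,n\}$ colored by the vertices of $F$. One must pick a host vertex of each color so that every edge of $F$ is mapped to an edge. This is W[1]-hard in $\kappa$, as it includes Multicolored Clique. Marx~\cite{mar} proved that under ETH it has no $f(\kappa)n^{o(\kappa/\log\kappa)}$-time algorithm. It therefore suffices to give a polynomial-time reduction with $m=\Theta(\sqrt\kappa)$.

\medskip\noindent\emph{Step 1: Linear equations with lists.}
Put $\psi(v)=v+(2n+1)v^2$ and $H=2\psi(n)$. The sum $\psi(v)+\psi(v')$ determines $\{v,v'\}$. For each edge of $F$ take three unknowns. The first two range over the $\psi$-values of its two color classes. The third ranges over the sums $\psi(v)+\psi(v')$ for host edges between those classes, and it is required to equal the sum of the first two. For each color, link its unknowns by a path of equalities. The resulting system is solvable exactly for yes-instances.

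Let $h=\lceil\sqrt{3\kappa}\rceil\ge2$. After adding dummies with list $\{1\}$, name the unknowns $t_{ij}$ for $0\le i,j<h$, with lists $A_{ij}\subseteq\{1,\dots,H\}$. The equations fall into three classes: the sums, the odd-numbered equalities on the paths, and the even-numbered ones. No unknown occurs twice in a class. So we can divide the equations into at most $3h$ \emph{batches} of at most $h$ equations, with no unknown occurring twice in a batch.

\medskip\noindent\emph{Step 2: Packing into $O(h)$ equations.}
Put $N=10h^2H^2$. We use integer \emph{counters} $t_{ij}\in[0,H]$, $g_0,\dots,g_{3h-1}\in[0,N-1]$, and $t_*\in[0,N]$. Let $K$ be the sum of their upper bounds, so that $K<N^2$. Add a filler counter with range $[0,K]$. We write $t_\sigma$ for an arbitrary counter.

We also use real unknowns $u_0,\dots,u_{3h-1}$, $r_0,\dots,r_{h-1}$, and $w_0,\dots,w_{h-1}$. With $w_{-1}=0$, the \emph{defining equations} are
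\[
u_e=Nu_{e-1},\qquad r_i=(i+1)u_{2h}+\sum_jt_{ij}u_j,\qquad w_l=Nw_{l-1}+\sum_it_{il}r_i.
\]
Given the counters and $u_0=1$, these $5h-1$ equations successively determine nonnegative integers, which we call the \emph{exact values}. The \emph{checking equations} are
\[
w_{h-1}=\sum_eg_eu_e,\qquad(g_{h-1}+t_*)u_0=Nu_0,\qquad\sum_eP_e(t)u_e=0,
\]
with one equation of the last kind for each batch $P_0(t)=0,\ P_1(t)=0,\dots$.

Since $|P_e(t)|<N$, a batch equation holds at the exact values just when all equations of its batch hold. Also, the exact value of $w_{h-1}$ is
\[
\sum_{i,j,l}t_{ij}t_{il}N^{h-1+j-l}+\sum_{i,l}(i+1)t_{il}N^{3h-1-l}.
\]
Each power of $N$ here has total coefficient at most $h^2H^2<N$. The first checking equation thus says that the $g_e$ are these coefficients. In particular $g_{h-1}=\sum t_{ij}^2$, and the second equation says that
\begin{equation}\label{e:squares}
\textstyle t_*+\sum_{i,j}t_{ij}^2=N.
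\end{equation}
Every solution from Step 1 extends to counters that satisfy the checking equations and sum to $K$.

\medskip\noindent\emph{Step 3: Strict inequalities.}
Introduce real unknowns $\bar u_e,\bar r_i$ with equations $\bar u_e+u_e=0$ and $\bar r_i+r_i=0$. Put $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_{4h}$ denote the unknowns
\[
u_0,\dots,u_{2h},\ r_0,\dots,r_{h-1},\ u_{2h+1},\dots,u_{3h-1}.
\]
Let $\lambda_{-j}$ be the barred version of $\lambda_j$. At the exact values, $\lambda_{-4h}\le\dots\le\lambda_{4h}$ for every choice of counters.

Put $J=10h+3$. Introduce further unknowns $\varepsilon_1,\dots,\varepsilon_J$, write $\varepsilon_0=u_0$, and impose
\begin{equation}\label{e:ineq}
\varepsilon_{j-1}-N\varepsilon_j>0\quad(1\le j\le J),\qquad
\varepsilon_J\pm f>0\quad\text{for each equation }f=0
\end{equation}
of Steps 2 and 3. In these inequalities, replace each term $-t_\sigma u_e$ or $-t_\sigma r_i$ by $t_\sigma\bar u_e$ or $t_\sigma\bar r_i$. Each left side is now an integer linear form plus one term $t_\sigma\lambda_j$ for each counter, possibly with $j=0$.

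We claim that, for fixed counters, these inequalities are solvable just when the checking equations hold at the exact values. In one direction, use the exact values and $\varepsilon_j=(N+1)^{-j}$. In the other, the two inequalities for $\bar u_0+u_0=0$ give $\varepsilon_J>0$, and so $u_0>0$. Scale to $u_0=1$, so that $\varepsilon_J<N^{-J}$. The replacements change each left side by at most $K\varepsilon_J$. Hence every equation holds with error less than $\delta=N^{2-J}$. For fixed counters, the absolute values of the coefficients in any equation sum to at most $N^2$. By induction, the unknown determined by the $j$th defining equation is within $N^{2j}\delta$ of its exact value. So at the exact values each checking equation has error less than $2N^{10h}\delta<1$. That error is an integer, and the claim follows.

Let $Z$ contain one candidate for each $w_l$, one for each of $\varepsilon_1,\dots,\varepsilon_J$, and candidates $y_1,\dots,y_{8h}$. A vector $z\ge0$ on $Z$ gives the values of the $w_l$ and $\varepsilon_j$ directly. Put
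\[
S_0=0,\qquad S_j=z_{y_1}+\dots+z_{y_j},\qquad\lambda_j=S_{4h+j}-S_{4h}.
\]
Since the exact values of the $\lambda_j$ are sorted, they arise from some $z\ge0$.

Substitute these expressions into the inequalities, and replace the resulting term $-(\sum_\sigma t_\sigma)S_{4h}$ by $-KS_{4h}$. This changes nothing when the counters sum to $K$. Add the inequality
\begin{equation}\label{e:count}
\textstyle\sum_\sigma t_\sigma S_{8h}-(K-1)S_{8h}>0,
\end{equation}
which forces $\sum_\sigma t_\sigma\ge K$. We now have $\Theta(h)$ inequalities, indexed by a set $Q$, of the form
\begin{equation}\label{e:final}
\textstyle\ell_q(z)+\sum_\sigma t_\sigma S_{j(q,\sigma)}>0.
\end{equation}
Here $\ell_q$ has polynomially bounded integer coefficients that do not depend on the counters.

\medskip\noindent\emph{Step 4: The election.}
The candidates are $\{p\}\cup Z\cup Q$. For each counter $t_\sigma$, create as many voters of type $\sigma$ as its upper bound. They rank $p$ first and rank $Z$ in a common order ending with $y_{8h}>\dots>y_1$. They insert each tester $q$ so that the members of $Z$ below it are exactly $y_1,\dots,y_{j(q,\sigma)}$.

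Let $\chi_{ij}(t)$ be 0 for $t\in A_{ij}$ and 1 otherwise. The $\nu$th voter for $t_{ij}$ has price
\[
N+2\nu-1+\chi_{ij}(\nu)-\chi_{ij}(\nu-1).
\]
These prices are nondecreasing in $\nu$ and at least $N$. The cheapest $t$ such voters cost $Nt+t^2+\chi_{ij}(t)-1$ in total. Voters for $t_*$ have price $N+1$, and voters for the other counters have price $N$. The budget is $KN+N-h^2$.

Add voters priced just above the budget so that the margins become $2E^0$, where $E^0(p,q)=-1$ and $E^0(v,q)=\ell_q(v)$ for $v\in Z$ and $q\in Q$, and all other pairs have value zero. For this, add the reversal of every ballot so far and then use McGarvey's method. The instance has polynomial size with unary prices, and $m=\Theta(h)$.

Suppose the system of Step 1 is solvable, and extend a solution to counters as in Step 2. Bribe the cheapest $t_\sigma$ voters of each type to move all testers to the bottom. By~\eqref{e:squares} this costs exactly the budget. Let $2E$ be the new margins. Then $E$ agrees with $E^0$ on $Z$ and in the row of $p$, and $E(z,q)$ is the left side of~\eqref{e:final}. By Step 3 and Lemma~\ref{l:test}, $p$ wins.

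Conversely, suppose a bribery within the budget makes $p$ win. Let $t_\sigma$ count its bribed voters of type $\sigma$, and let $2E$ be the new margins. Every bribed voter originally ranked $p$ first, so $E$ satisfies the hypotheses of Lemma~\ref{l:test}. Whatever the new ballots are, $E(z,q)$ is at most the left side of~\eqref{e:final} for all $z\ge0$. The lemma therefore gives a solution of~\eqref{e:final}. By~\eqref{e:count} at least $K$ voters were bribed, and the budget does not pay for $K+1$. So the counters sum to $K$. By Step 3, all batches and~\eqref{e:squares} hold. The cost is then at least
\[
KN+t_*+\sum_{i,j}\bigl(t_{ij}^2+\chi_{ij}(t_{ij})-1\bigr)=KN+N-h^2+\sum_{i,j}\chi_{ij}(t_{ij}).
\]
Hence $t_{ij}\in A_{ij}$ for all $i,j$, and the system of Step 1 is solvable.
\end{proof}

\section{Open Problems}

The following table compares our results with those for Schulze and ranked pairs. The parameter is the number of candidates.

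\begin{center}
\begin{tabular}{l|c|c}
 & Schulze, ranked pairs & Maximal lotteries\\\hline
Eight attacks, succinct & FPT~\cite{hlm} & NP-complete for $m=11$\\
Eight attacks, nonsuccinct & FPT~\cite{hlm} & fpt-equivalent to Integer Point\\
Constructive priced bribery, nonsuccinct & FPT~\cite{hlm,bfnst} & W[1]-hard
\end{tabular}
\end{center}

We do not know the least number of candidates at which succinct attacks become NP-hard. We have also not treated control by partition of voters. There the attacker chooses an entire subelectorate, so our reference margins are not available.

The main remaining question is whether ETH implies that Integer Point is not in FPT. By Theorem~\ref{t:complete}, if any semialgebraic system escapes fixed-parameter tractability for one of the eight nonsuccinct attacks, then maximal lotteries escape it for all eight.

\end{document}
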